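# PPO-Clip Has a Breakdown Point: A Tight Threshold for Robustness to Advantage Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Hsieh, Ho and Wu (2024) analyze a form of PPO-Clip that optimizes the clipped objective by $K$ steps of entropic mirror descent. They attribute its robustness to the fact that a good critic gets only the signs of tiny advantages wrong. We determine how far this robustness extends. Let $\eta$ be the inner step size, $\epsilon$ the clipping range, $H$ the effective horizon, and $\zeta$ the sup-norm error of the critic. Up to absolute constants, the algorithm has a breakdown point at $\zeta^*=\epsilon/(K\eta H)$.

(i) Below this point, the last iterate is asymptotically $O(H\zeta)$-optimal in every finite MDP, and this order is best possible.

(ii) Above it, for $K\ge2$, $\eta\le\epsilon$ and $H\ge100$, PPO-Clip can remain $\Omega(H)$-suboptimal forever. The example has two actions and a uniform initial policy, and its critic is exact on every advantage larger than $\zeta$ in magnitude.

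Thus an arbitrarily small critic error can cause a loss of the largest possible order once the clipped objective is optimized for long enough. This cannot happen without clipping.

## 1 Introduction

Proximal Policy Optimization (Schulman et al., 2017) is run with estimated advantages, so its usefulness depends on how it propagates estimation errors. Classical methods degrade gracefully. If action values have error at most $\zeta$, approximate policy iteration asymptotically loses $O(H^2\zeta)$, where $H=1/(1-\gamma)$ (Bertsekas and Tsitsiklis, 1996). Conservative and KL-regularized updates improve the dependence on $H$ (Kakade and Langford, 2002; Vieillard et al., 2020).

For the clipped objective, Huang et al. (2024) study an implementation based on the entropic mirror descent algorithm (EMDA) of Beck and Teboulle (2003). They draw two lessons from their analysis. First, sign errors are benign, because they occur at advantages that carry little weight in the objective. Second, the clipping range enters only the constant of the convergence rate. Their rate, however, requires an evaluation error that vanishes as the iteration budget grows. This leaves a natural question: *How large a persistent critic error can PPO-Clip tolerate?*

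We answer this question up to absolute constants. Further related work is discussed in Appendix D.

**Our Contributions.**

- We construct MDPs on which errors of size $200\,\epsilon/(K\eta H)$, confined to advantages of at most that size, cause a permanent loss of order $H$. Hence no error bound for PPO-Clip can both vanish with $\zeta$ and hold uniformly over $K$ and over finite MDPs, even for a fixed horizon.
- We show that this error size is tight. Below a constant multiple of it, no state value ever falls more than $7H\zeta$ under an earlier value, and the asymptotic loss is at most $10H\zeta$. No concentrability assumption is needed.
- We identify a first-order role for the clipping range: the tolerable critic error is proportional to it.

## 2 Preliminaries

**Markov Decision Processes.** We consider finite MDPs with rewards in $[-1,1]$, transition kernel $P$, discount factor $\gamma$, and $H=1/(1-\gamma)$. The value, action-value and advantage functions of the iterate $\pi_t$ are $V_t,Q_t,A_t$, and $V^*$ is the optimal value. We use the performance difference lemma (Kakade and Langford, 2002) in the form

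$$V^{\pi}-V_t=\sum_{k\ge0}(\gamma P^{\pi})^k\,\langle\pi,A_t\rangle,\tag{1}$$

where $\langle\pi,A_t\rangle(s)=\sum_a\pi(a|s)A_t(s,a)$.

**Critics.** A critic is a sequence of estimates $\hat Q_t$. It is *$\zeta$-accurate* if $\|\hat Q_t-Q_t\|_\infty\le\zeta$ for all $t$. The estimated advantage is $\hat A_t=\hat Q_t-\langle\pi_t,\hat Q_t\rangle$, so $\|\hat A_t-A_t\|_\infty\le2\zeta$.

**PPO-Clip with EMDA.** Fix $\eta>0$, an integer $K\ge1$, and $\epsilon\in(0,1/2]$. In iteration $t$, at every state $s$, write $\pi=\pi_t(\cdot|s)$ and $\hat A=\hat A_t(s,\cdot)$. Starting from $z_0=0$, compute

$$
\begin{gathered}
Z_k=\sum_a\pi(a)e^{z_k(a)},\qquad \rho_k(a)=e^{z_k(a)}/Z_k,\\
z_{k+1}(a)=z_k(a)+\eta\hat A(a)\,\mathbf 1\{(\rho_k(a)-1)\operatorname{sign}\hat A(a)<\epsilon\},
\end{gathered}\tag{2}
$$

and set $\pi_{t+1}(a|s)=\pi(a)\rho_K(a)$. An action is *clipped* at step $k$ if its indicator vanishes. This is Algorithm 2 of Huang et al. (2024), with the gradient used in the proof of their Corollary 1 and with no error in fitting the target policy.

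**Notations.** We write

$$\beta=K\eta,\quad \ell=\log(1+\epsilon),\quad\bar\ell=-\log(1-\epsilon),\quad\kappa=\frac{\ell}{\beta},\quad\zeta^*=\frac{\epsilon}{K\eta H}.$$

Note that $0.81\epsilon\le\ell\le\epsilon\le\bar\ell\le1.39\epsilon$. The number $\kappa$ is the scale of advantages at which clipping begins.

## 3 PPO-Clip Below the Threshold

**Theorem 1 (Robustness of PPO-Clip).** *Let $0<\zeta\le10^{-5}\zeta^*$. For every finite MDP, strictly positive initial policy and $\zeta$-accurate critic:*

*(i) $V_{t'}(s)\ge V_t(s)-7H\zeta$ for all $s$ and all $t\le t'$;*

*(ii) $\limsup_{t\to\infty}\|V^*-V_t\|_\infty\le10H\zeta$.*

The proof is in Appendix A. The main difficulty is part (i), since small one-step losses could accumulate. We compare the values during an interval with those at both of its endpoints. At a state where either comparison is worst, the value stays in a narrow band, and there the effect of clipping can be controlled. Part (i) then implies that positive advantages eventually become small, so their time averages can be read off from the log-probabilities.

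## 4 PPO-Clip Above the Threshold

### 4.1 Permanent Failure Under Small Errors

**Theorem 2 (Breakdown of PPO-Clip).** *Let $\gamma\ge0.99$, $K\ge2$, $\eta\le\epsilon$ and $\zeta\ge200\zeta^*$. There are an MDP with two actions and $O(HK^{13})$ states, an initial state $s_0$, and a $\zeta$-accurate critic with the following properties.*

*(i) The critic satisfies $|\hat A_t|\le|A_t|$ everywhere, and $\hat A_t(s,a)=A_t(s,a)$ whenever $|A_t(s,a)|>\zeta$.*

*(ii) From the uniform policy, $V^*(s_0)-V_t(s_0)>H/1000$ for all sufficiently large $t$.*

*If actions may be duplicated, (ii) can be made to hold for every $t\ge0$.*

The proof is in Appendix B. It also gives a loss of $H/2000$ in the metric $\mathbb E_{\nu^*}[V^*-V_t]$ of Huang et al., where $\nu^*$ is the discounted visitation distribution of an optimal policy. By the last assertion, selecting the best iterate does not help.

**Corollary 1 (Worst-Case Error of PPO-Clip).** *Let $\gamma\ge0.99$, $K\ge2$, $\eta\le\epsilon$ and $0<\zeta\le1$. Let $\mathcal E(\zeta)$ be the supremum of $\limsup_t\|V^*-V_t\|_\infty$ over finite MDPs and $\zeta$-accurate critics, starting from the uniform policy. Then*

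$$\mathcal E(\zeta)=\begin{cases}\Theta(H\zeta)&\text{if }\zeta\le10^{-5}\zeta^*,\\ \Theta(H)&\text{if }\zeta\ge200\zeta^*,\end{cases}$$

*with absolute constants.*

When $\zeta^*$ is small, a constant-factor increase of the critic error therefore multiplies the worst-case loss by order $1/\zeta^*$. Moreover, for fixed $\gamma,\eta,\epsilon$, every $\zeta>0$ is above the threshold once $K$ is large enough.

### 4.2 Understanding the Breakdown

**How Small Errors Become Large.** When clipping is active, a rare action's log-probability moves by a similar amount whether its advantage is just above $\kappa$ or far above it. Many small advantages can then outweigh a few large ones. Our construction has three parts.

1. A *lever* is a state with two nearly equal actions. By misreporting their advantages, the critic steers its value over a range of order $H\zeta$. This range exceeds $\kappa$ when $\zeta\gtrsim\zeta^*$.
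2. An *amplifier* uses levers to join two slowly falling values into one longer fall. Recursion gives sawtooth oscillations of constant amplitude.
3. A *chain* of states compares phase-shifted sawteeth. Advancing is better on average but worse nine tenths of the time, so PPO-Clip abandons it.

The critic is exact everywhere except at the levers.

**Clipping Is Responsible.** If the indicator in (2) is removed, then for every $K$, $\eta$ and $\zeta$,

$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\big(V^*(s)-V_t(s)\big)\le2H^2\zeta\quad\text{for all }s.\tag{3}$$

This is a standard mirror descent calculation, recalled in Appendix C.

**Relation to the Earlier Guarantee.** Theorem 2 does not contradict Theorem 2 of Huang et al. That result assumes bounded density ratios between the optimal and current policies, which fails along our runs. Their rate also uses $\eta\to0$ with $K$ and $\epsilon$ fixed, and no action is ever clipped once $2K\eta(H+\zeta)<\ell$. Our results show how far the robustness extends when clipping is active.

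## 5 Concluding Remarks

The critic error that PPO-Clip tolerates is of order $\epsilon(1-\gamma)/(K\eta)$. Beyond that level, small and accurately weighted sign errors can still cause permanent failure. Our results have three limitations: (i) the errors are worst-case and vary with time; (ii) we treat the EMDA update applied at every state; and (iii) we have not optimized the constants or bounded the time scale of the construction.

## Appendix

## A Proof of Theorem 1

### A.1 Supporting Lemmas

In the first lemma we fix a state and an iteration. We write $\pi'$ for the updated distribution, $\mathbb E$ for expectation under $\pi$, and $I=\langle\pi',\hat A\rangle$.

**Lemma 1 (One Clipped Update).** *We have $I\ge0$ and $\|\pi'-\pi\|_1\le6\sqrt{\beta I}$. If $\beta I\le1/9$, then for every action $a$ and each $\sigma\in\{-1,1\}$,*

$$\frac\sigma\beta\log\frac{\pi'(a)}{\pi(a)}\ge\min\{\sigma\hat A(a),\kappa\}-\frac{36I}{\ell},\tag{4}$$

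*and*

$$\mathbb E\big[|\hat A|\,\mathbf 1\{|\hat A|\ge\kappa/4\}\big]\le17I/\ell.\tag{5}$$

*Proof.* For $k\ge1$, $z_k(a)$ has the sign of $\hat A(a)$. Its magnitude is nondecreasing in $k$ and at most $k\eta|\hat A(a)|$. Since $\mathbb E\hat A=0$,

$$J:=\mathbb E\big[|e^{z_K}-1||\hat A|\big]=Z_KI,$$

so $I\ge0$. Let $S_k=\mathbb E|e^{z_k}-1|$. This is nondecreasing in $k$, and $|Z_k-1|\le S_k$. By $|e^z-1|\le|z|(e^z+1)/2$ and Cauchy–Schwarz,

$$S_k^2\le k\eta J\,\frac{1+Z_k}{2}\le k\eta I(1+S_K)^2.$$

If $\beta I>1/9$, the bound on $\|\pi'-\pi\|_1$ is trivial. Otherwise $S_K\le1/2$, and hence

$$S_k\le\tfrac32\sqrt{k\eta I},\qquad J\le\tfrac32I,\qquad|\log Z_k|\le2|Z_k-1|.$$

In particular, $\|\pi'-\pi\|_1\le2S_K/Z_K\le6\sqrt{\beta I}$.

An action clipped at step $k$ satisfies

$$|z_k(a)|\ge\ell-|\log Z_k|.\tag{6}$$

Let $k^*$ be the first $k$ with $S_k>\ell/4$, or $K$ if there is none. For $k<k^*$ we have $|\log Z_k|\le\ell/2$, so (6) gives $|z_K|\ge\min\{k^*\eta|\hat A|,\ell/2\}$. On the set $B=\{k^*\eta|\hat A|\ge\ell/4\}$ we thus have $|e^{z_K}-1|\ge\ell/5$. Therefore

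$$\mathbb E[|\hat A|\mathbf 1_B]\le7.5\,I/\ell.$$

*Case 1: $S_K>\ell/4$.* Then $\ell/4<S_{k^*}\le\frac32\sqrt{k^*\eta I}$, so $|\hat A|\le9I/\ell$ outside $B$. This proves (5). Also $|Z_k-1|\le S_K\le4S_K^2/\ell\le9\beta I/\ell$.

*Case 2: $S_K\le\ell/4$.* Then $k^*=K$, which proves (5). By (6), every action that is ever clipped lies in $B$. Hence

$$|\mathbb Ez_k|=|\mathbb E[z_k-k\eta\hat A]|\le7.5\,\beta I/\ell.$$

Using $0\le e^z-1-z\le z(e^z-1)$, we get $|Z_k-1|\le|\mathbb Ez_k|+\beta J\le9\beta I/\ell$.

In both cases $\Lambda:=\max_k|\log Z_k|\le18\beta I/\ell$. If $\sigma\hat A(a)\le0$, or if $a$ is never clipped, then $\sigma z_K(a)\ge\sigma\beta\hat A(a)$. Otherwise $\sigma z_K(a)\ge\ell-\Lambda$ by (6). Subtracting $\sigma\log Z_K$ proves (4). ∎

For the rest of this appendix, assume $\zeta\le10^{-5}\zeta^*$. Set $\omega=18H\beta\zeta^2$ and $D=8H\zeta$. Then

$$\omega\le\ell\zeta/1000,\qquad D\le10^{-4}\kappa.\tag{7}$$

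Let $I_t(s)$ be the quantity $I$ at state $s$ in iteration $t$.

**Lemma 2 (One-Step Value Change).** *$V_{t+1}(s)-V_t(s)\ge I_t(s)/2-\omega$.*

*Proof.* By Lemma 1, at every state,

$$\langle\pi_{t+1},A_t\rangle=\langle\pi_{t+1}-\pi_t,Q_t\rangle\ge I_t-6\zeta\sqrt{\beta I_t}\ge I_t/2-18\beta\zeta^2.$$

Apply (1) and use $I_t\ge0$. ∎

**Lemma 3 (Self-Improving Bound on Value Drops).** *Let $N=t_1-t_0\ge1$. Suppose $V_{t'}\ge V_t-D$ at all states whenever $t_0\le t\le t'\le t_1$. Then, at all states,*

$$V_{t_0}-V_{t_1}\le6H\zeta+\frac{834HD}{\ell N}.$$

*Proof.* We run one argument forward from $t_0$ and backward from $t_1$. Let $(u,\sigma)$ be either $(t_0,1)$ or $(t_1,-1)$. For $0\le j\le N$, put

$$t(j)=u+\sigma j,\qquad h_j=\sigma(V_u-V_{t(j)}).$$

In both cases $h_0=0$, and

$$h_{j'}\le h_j+D\quad\text{for }j\le j'.\tag{8}$$

Define $\Phi=\max_{s,\,0\le n\le N}\sum_{j\le n}h_j(s)\ge0$. We claim that

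$$(1-\gamma)\Phi\le3N\zeta+417D/\ell.\tag{9}$$

*Step 1: The maximizing state changes little.* Assume $\Phi>0$, fix a maximizer $(s,n)$, and suppress $s$ from the notation. Maximality gives $h_n\ge0$, so (8) yields $|h_j|\le D$ for all $j\le n$.

The $n$ updates between times $u$ and $t(n)$ occur in iterations $t(j)$ with $j\in\mathcal J$. Here $\mathcal J=\{0,\dots,n-1\}$ if $\sigma=1$, and $\mathcal J=\{1,\dots,n\}$ if $\sigma=-1$. By Lemma 2, any $m$ consecutive updates among them satisfy

$$\sum I_t\le4D+2m\omega.\tag{10}$$

By (7), each has $\beta I_t\le1/9$, so (4) and (5) apply.

*Step 2: Removing the truncation.* Let $\alpha(a)=\sigma A_u(a)$ and $g_j(a)=\gamma\sum_{s'}P(s'|s,a)h_j(s')$. Then

$$\sigma A_{t(j)}(a)=\alpha(a)+h_j-g_j(a).$$

The sequence $g_j(a)$ starts at zero, satisfies (8), and has partial sums at most $\gamma\Phi$.

Fix $a$ and put $\alpha'=\min\{\alpha,\kappa/2\}$. Let $j_a$ be the last index in $\mathcal J\cup\{0\}$ with $g_j\ge0$. For $j\le j_a$ we have $g_j\ge-D$, so $\alpha'+h_j-g_j\le\kappa$. For later $j\in\mathcal J$ we have $g_j<0$ and $\alpha'+h_j\le\kappa$. Consequently,

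$$\sum_{j\in\mathcal J}\min\{\sigma A_{t(j)}(a),\kappa\}\ge n\alpha'(a)+\sum_{j\in\mathcal J}h_j-\sum_{j\le j_a}g_j(a)\ge n\alpha'(a)+\Phi-D-\gamma\Phi.$$

Now sum (4) over $\mathcal J$ and average over $a\sim\pi_u$. The left side becomes $-\mathrm{KL}(\pi_u\|\pi_{t(n)})/\beta\le0$. Since $\mathbb E_{\pi_u}\alpha=0$, we obtain

$$(1-\gamma)\Phi\le D+2n\zeta+\frac{36}\ell\sum_{j\in\mathcal J}I_{t(j)}+n\,\mathbb E_{\pi_u}(\alpha-\kappa/2)_+.\tag{11}$$

*Step 3: Actions with large advantages.* Suppose $\alpha(a)>\kappa/2$. Then for all $j\le n$,

$$\sigma\hat A_{t(j)}(a)\ge\alpha(a)-2D-2\zeta\ge\alpha(a)/2\ge\kappa/4.$$

By (4), (10) and (7),

$$\log\frac{\pi_{t(j)}(a)}{\pi_u(a)}\ge\frac{j\ell}4-\frac{36(4D+2j\omega)}\kappa\ge-\log2.$$

Hence (5) gives $\mathbb E_{\pi_u}(\alpha-\kappa/2)_+\le68I_{t(j)}/\ell$ for each $j\in\mathcal J$. Substituting this and (10) into (11),

$$(1-\gamma)\Phi\le D+2N\zeta+104(4D+2N\omega)/\ell.$$

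Together with (7), this proves (9).

Finally, at any state, the forward and backward sums $\sum_{j\le N}h_j$ add up to $(N+1)(V_{t_0}-V_{t_1})$. Applying (9) to both proves the lemma. ∎

### A.2 Proof of Theorem 1

(i) We use induction on $t'$. Suppose the claim holds for all $t'<t_1$, and fix $t_0<t_1$. By Lemma 2, the hypothesis of Lemma 3 holds.

If $N\omega\le7H\zeta$, Lemma 2 alone bounds the drop from $t_0$ to $t_1$ by $7H\zeta$. Otherwise Lemma 3 and (7) bound it by

$$6H\zeta+834\cdot\tfrac87\,H\omega/\ell\le7H\zeta.$$

(ii) By (i), the upper and lower limits of each $V_t(s)$ differ by at most $7H\zeta$. Those of each $A_t(s,a)$ therefore differ by at most $14H\zeta$. Lemma 2 now shows that $\beta I_t(s)\le1/9$ for all large $t$, and that $\sum_{t<N}I_t(s)\le4H+2N\omega$.

Sum (4) with $\sigma=1$ from a large fixed time onward. Since $\log\pi_N\le0$,

$$\limsup_{N\to\infty}\frac1N\sum_{t<N}\min\{A_t(s,a),\kappa\}\le2\zeta+72\omega/\ell\le3\zeta.\tag{12}$$

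Thus $\liminf_tA_t(s,a)\le3\zeta$, and so $\limsup_tA_t(s,a)\le17H\zeta<\kappa$. The minimum in (12) can therefore be removed.

Averaging (1) with $\pi$ optimal gives $\limsup_tV_t(s)\ge V^*(s)-3H\zeta$. By (i), $\liminf_tV_t(s)\ge V^*(s)-10H\zeta$. ∎

## B Proof of Theorem 2

Throughout, $\gamma\ge0.99$, $K\ge2$ and $\eta\le\epsilon$. We use the bounds $\bar\ell<2\ell$ and $\bar\ell+\eta<3\ell$. Every state has two actions, $+$ and $-$. At a given state we write

$$x=\log\frac{\pi(+)}{\pi(-)},\qquad\Delta=\hat Q(+)-\hat Q(-).$$

### B.1 Supporting Lemmas

**Lemma 4 (Two-Action Dynamics).** *One iteration changes $x$ by $\operatorname{sign}(\Delta)F(x,\Delta)$, where:*

*(a) $\min\{\beta|\Delta|,\ell\}\le F\le\beta|\Delta|$.*

*(b) As $|x|\to\infty$, $F\le\bar\ell+\eta|\Delta|+o(1)$, uniformly for bounded $\Delta$.*

*(c) As $x\to-\infty$,*

$$F(x,\Delta)\to\phi(\Delta):=\eta\Delta\min\{K,\lceil\ell/(\eta\Delta)\rceil\},$$

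*uniformly on compact subsets of $(0,\infty)\setminus\{\ell/(k\eta):1\le k\le K\}$.*

*Proof.* By symmetry take $\Delta>0$, and let $p=\pi(+)$. Then $\hat A(+)=(1-p)\Delta$ and $\hat A(-)=-p\Delta$. The displacement $f_k=z_k(+)-z_k(-)$ is nondecreasing. It grows by at most $\eta\Delta$ per step, with equality if neither action is clipped. The ratios are

$$\rho_k(+)=\frac{e^{f_k}}{1-p+pe^{f_k}}\le e^{f_k},\qquad\rho_k(-)=\frac1{1-p+pe^{f_k}}\ge e^{-f_k}.$$

Neither action is clipped while $f_k<\ell$, which proves (a).

As $|x|\to\infty$, the likelier action contributes at most $\beta\Delta\min\{p,1-p\}=o(1)$ to $f_K$. The rarer action has $|\log\rho_k|=f_k+o(1)$. If it is $+$, it contributes $\eta\Delta+o(1)$ per step until $f_k$ reaches $\ell+o(1)$, and nothing afterwards. If it is $-$, the same holds with $\bar\ell$ in place of $\ell$. This proves (b) and (c). ∎

**Levers.** Set $\zeta_0=200\kappa/H$, so that $\zeta_0\le200\zeta^*\le\zeta$. We assume $\zeta_0\le10^{-3}$ for now and treat the other case at the end.

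A *lever* is a state whose two actions are self-loops with rewards $\pm\zeta_0/2$. Its value is $100\kappa\tanh(x/2)$, and its advantages have magnitude at most $\zeta_0$.

Our critics are exact outside levers. At a lever, they keep the midpoint of the two action values and multiply their difference by some $\lambda_t\in[-1,1]$, so that $\hat A_t=\lambda_tA_t$. Every such critic is $\zeta$-accurate and satisfies Theorem 2(i).

By Lemma 4(a), the critic can change a lever's $x$ by any amount of magnitude at most $\min\{\beta\zeta_0,\ell\}$. It can therefore make the value follow any sequence in $[-50\kappa,50\kappa]$ that starts at zero and has sufficiently small increments. In particular, it can reach any point of this range in a bounded number of iterations and hold it there.

**Oscillators.** A *timetable* is a sequence $0=\tau_0<\tau_1<\cdots$ whose gaps are bounded away from zero and infinity. We call each interval $[\tau_j,\tau_{j+1})$ a *tooth*. A point $y$ in that tooth has *phase* $u=(y-\tau_j)/(\tau_{j+1}-\tau_j)$, and we set $\operatorname{saw}_\tau(y)=1/2-u$.

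Iteration $t$ is placed at $y=t/T$, where $T$ is a large integer. All $O(\cdot)$ and $o(\cdot)$ terms in the dynamics refer to $T\to\infty$, with the MDP and timetable fixed, and are uniform over teeth. A family of sequences $X_t$, indexed by $T$, *follows* $f$ if $|X_t-f(t/T)|=o(1)$ for all but $o(T)$ of any $T$ consecutive iterations.

An MDP with a distinguished root is an *oscillator of amplitude $G$* if, for every timetable $\tau$, there are critics of the above kind, one for each $T$, under which the root value follows $G\operatorname{saw}_\tau$. The initial policy is uniform.

At a state with an exact critic, each update moves $x$ by at most $2\beta H=O(1)$. We use the following consequence repeatedly.

> **(Crossing)** Suppose that, in a stretch of iterations within a tooth, all but $o(T)$ updates move $x$ in the same direction by at least $\ell$. Then only $o(T)$ of these iterations have $|x|\le\sqrt T$.

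Indeed, the net displacement between the first and last such iterations is at most $2\sqrt T$, so they are $o(T)$ iterations apart.

**Lemma 5 (Amplification).** *For every $0<G\le\max\{100\kappa,1\}$, there is an oscillator of amplitude $G$ with $O(1+\kappa^{-13})$ states. Under every policy, its root value has magnitude at most $G/2+100\kappa$.*

*Proof.* If $G\le100\kappa$, a lever suffices. It tracks the sawtooth exactly, except for $O(1)$ iterations at the start of each tooth.

Now let $100\kappa<G\le1$, and suppose that an oscillator of amplitude $G'=18G/19$ has been constructed.

*The MDP.* Create a new root whose actions $\pm$ have rewards $\pm G/20$. Each action has its own copy of the smaller oscillator and its own lever. It leads to the root of that copy with probability $0.95/\gamma$, and to the lever otherwise. Thus

$$Q_t(\pm)=\pm G/20+0.95\,V_t(\text{copy}_\pm)+b_\pm,$$

where $b_\pm$ is $\gamma-0.95$ times the lever's value. Since $\gamma-0.95\ge0.04$, the critic can set $b_\pm$ anywhere in $[-2\kappa,2\kappa]$ within $O(1)$ iterations. The copies and levers evolve independently of the new root.

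The value bound follows from

$$G/20+0.95(G'/2+100\kappa)+0.05\cdot100\kappa=G/2+100\kappa.$$

The size bound follows because the recursion is binary and $\log2/\log(19/18)<13$.

*The input signals.* Fix a timetable, and write $v(u)=G(1/2-u)$ for the target. Run the $+$ copy on the timetable obtained by splitting each tooth at phase $0.9$. Run the $-$ copy on the one obtained by splitting at phase $0.1$. Since $0.95G'=0.9G$, the quantities $Q_t(\pm)-b_\pm$ follow the functions $q_\pm$ below.

| Phase | $q_+$ | $q_-$ | $q_+-q_-$ |
|---|---|---|---|
| $[0,0.1)$ | $v(u)$ | $G(0.4-9u)$ | $G(0.1+8u)$ |
| $[0.1,0.9)$ | $v(u)$ | $v(u)$ | $0$ |
| $[0.9,1)$ | $G(8.6-9u)$ | $v(u)$ | $G(8.1-8u)$ |

On the two outer intervals, $10\kappa<q_+-q_-\le0.9$. Since $\ell\le\phi\le3\ell$ on $[\kappa,1]$,

$$m:=\int_{0.9}^1\phi(q_+-q_-)\,du\in[0.1\ell,\,0.3\ell].$$

*Control of the root.* Consider a tooth, and let $n=T(\tau_{j+1}-\tau_j)$ be its duration. We use five stages.

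| Stage | Lasts until | $(b_+,b_-)$ |
|---|---|---|
| I | phase $0.1$ | $(0,0)$ |
| II | first time $x\le0$ | $(0,2\kappa)$ |
| III | first time $x\le-mn$ | $(-2\kappa,0)$ |
| IV | phase $0.9$ | $(0,0)$ |
| V | end of the tooth | $(0,0)$ |

Call an iteration *regular* if both copies are within the $o(1)$ tolerance of their targets and both levers are at their prescribed values. Each tooth has $o(T)$ irregular iterations, and they move $x$ by $o(T)$ in total.

Assume $|x|\le0.1\ell n$ at the start of the tooth.

In Stage I, regular iterations have $\kappa\le\Delta\le1$, so they raise $x$ by at least $\ell$. By (Crossing) and Lemma 4(b), all but $o(T)$ of them raise it by at most $3\ell$. The stage ends with $-o(T)\le x\le0.4\ell n+o(T)$.

In Stages II and III, regular iterations have $\Delta=-2\kappa+o(1)$ and lower $x$ by at least $\ell$. The distance to $-mn$ is at most $0.7\ell n+o(T)$. These stages therefore end by phase $0.8+o(1)$, with $x=-mn+O(1)$.

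In Stage IV, regular iterations have $\Delta=o(1)$. By Lemma 4(a), $x$ stays within $o(T)$ of $-mn$.

In Stage V, until $x$ first exceeds $-\sqrt T$, we have

$$x=-n\int_u^1\phi(q_+-q_-)\,du'+o(T).\tag{13}$$

To see this, note that $q_+-q_-$ is linear with nonzero slope. The phases where it lies within $\delta$ of the finite exceptional set in Lemma 4(c) thus have measure $O(\delta)$. Elsewhere, Lemma 4(c) applies uniformly and the increments form a Riemann sum. All increments are bounded, so letting $T\to\infty$ and then $\delta\to0$ gives (13).

The integral in (13) is at least $\ell(1-u)$. Hence $x$ can exceed $-\sqrt T$ only during the last $o(T)$ iterations, and the tooth ends with $x=o(T)$.

This last estimate is uniform over starting values with $|x|\le0.1\ell n$. The first tooth starts at $x=0$. By induction, for large $T$ every tooth starts with $x=o(T)$, and errors do not accumulate.

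*The output signal.* By the estimates above and (Crossing), apart from $o(T)$ iterations per tooth, $x\ge\sqrt T$ in Stages I–II and $x\le-\sqrt T$ in Stages III–V. In regular iterations, $Q_t(+)=v(u)+o(1)$ in Stages I–II, and $Q_t(-)=v(u)+o(1)$ in Stages III–V. The root value therefore follows $G\operatorname{saw}_\tau$. ∎

### B.2 Proof of Theorem 2

**The Chain.** Let $G=\max\{12\kappa,1/2\}$ and $M=2\lceil H\rceil$. Take states $1,\dots,M$, with $s_0=1$. Give each state its own copy of the oscillator of amplitude $G/\gamma$ from Lemma 5.

At a state $i<M$, action $+$ pays $1/200$ and leads to $i+1$. Action $-$ pays zero and leads to the root of the oscillator. At state $M$, both actions behave like $-$. Since $\kappa^{-1}\le1.25K$, the MDP has $O(HK^{13})$ states.

Run oscillator $i$ on the timetable consisting of zero and all $y>0$ with $y+i/10\in\mathbb Z$. Let $w(y)=1/2-\{y\}$, where $\{y\}$ is the fractional part. For $t\ge T$, the action value $Q_t(i,-)$ follows $y\mapsto Gw(y+i/10)$.

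**Negative Drift.** Fix $i<M$ and a tooth of oscillator $i$ starting at or after iteration $T$. Suppose that either $i+1=M$, or $\pi_t(+|i+1)\le1/T$ throughout this tooth. Then $V_t(i+1)=Q_t(i+1,-)+o(1)$. So, apart from $o(T)$ iterations, at state $i$ we have

$$\Delta=\tfrac1{200}+\gamma Gw(u+0.1)-Gw(u)+o(1).$$

Since $1/200\le G/100$ and $1-\gamma\le1/100$, this lies within $0.015G+o(1)$ of $-0.1G$ for $u<0.9$, and of $0.9G$ for $u\ge0.9$.

For $u<0.9$, we thus have $\Delta\le-1.02\kappa+o(1)$, and $x$ falls by at least $\ell$ per iteration.

For $u\ge0.9$, we have $\kappa\le\Delta\le G$. Also

$$\eta G\le\max\{12\ell/K,\epsilon/2\}\le6\ell.$$

By (Crossing) and Lemma 4(b), all but $o(T)$ of these iterations raise $x$ by at most $8\ell$.

The net change of $x$ over the tooth is therefore at most

$$-0.9\ell T+0.8\ell T+o(T)\le-\ell T/20,\tag{14}$$

for a sufficiently large $T$, which we now fix. The movement within a tooth is bounded. Backward induction from $i=M-1$ thus gives $\pi_t(+|i)\to0$ for every $i<M$.

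**The Loss.** Let $W$ be the optimal action value $Q^*(i,-)$, which is the same for all $i$. Then $\limsup_tV_t(i)\le W$. By Lemma 5, $H\ge100$ and $\kappa=H\zeta_0/200$,

$$W\le G/2+100\kappa\le1/4+106\kappa\le0.00303H.$$

Advancing to $M$ and then acting optimally shows that, for $i\le\lceil H\rceil$,

$$V^*(i)-W\ge(1-\gamma^{M-i})(H/200-W)>0.0012H.\tag{15}$$

This proves (ii). Since $W<H/200$, every optimal policy advances at each $i<M$. Hence $\nu^*$ gives mass more than $1/2$ to the first $\lceil H\rceil$ states, and $\mathbb E_{\nu^*}[V^*-V_t]>H/2000$ for all large $t$.

**Every Iterate.** Enlarge the action set to $2L$ actions. At chain states use one copy of $+$ and $2L-1$ copies of $-$. Elsewhere use $L$ copies of each.

In (2), copies of an action have identical estimated advantages and ratios. The aggregated dynamics are therefore unchanged, except that the uniform policy now gives $x_0=-\log(2L-1)$ at chain states.

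If the hypothesis of (14) holds at all times for state $i$, then $x_t\le x_0+8\beta HT$ there for all $t$. For large $L$, backward induction thus gives $\pi_t(+|i)\le\min\{1/T,10^{-4}\}$ for all $t$ and all $i<M$. Then $V_t(i)\le W+0.0002H$, and (15) gives the claim for every $t$.

**The Case $\zeta_0>10^{-3}$.** Use a single lever with rewards $\pm\min\{\zeta,1\}/2$, and take $\lambda_t=-1$ throughout. By Lemma 4(a), $x$ decreases to $-\infty$. The loss increases to $H\min\{\zeta,1\}>H/1000$. Duplicating the worse action makes it exceed $H/1000$ from the start. ∎

### B.3 Proof of Corollary 1

The single lever just described gives $\mathcal E(\zeta)\ge H\zeta$ for every $\zeta\le1$. Trivially $\mathcal E(\zeta)\le2H$. Theorems 1 and 2 supply the other two bounds. ∎

## C The Update Without Clipping

We derive (3) by adapting the natural policy gradient analysis of Agarwal et al. (2021). Without the indicator, $\pi_{t+1}\propto\pi_te^{\beta\hat Q_t}$. Hence, at each state,

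$$\log\frac{\pi_{t+1}(a)}{\pi_t(a)}=\beta\big(\hat Q_t(a)-\langle\pi_{t+1},\hat Q_t\rangle\big)+\mathrm{KL}(\pi_{t+1}\|\pi_t).$$

By telescoping, the upper time average of $A_t(a)-\langle\pi_{t+1},A_t\rangle$ is at most $2\zeta$.

Also $\langle\pi_{t+1},A_t\rangle\ge-2\zeta$ at every state, so (1) gives $\langle\pi_{t+1},A_t\rangle\le V_{t+1}-V_t+2\gamma H\zeta$. The upper time average of each advantage is therefore at most $2\zeta+2\gamma H\zeta=2H\zeta$. Applying (1) to an optimal policy proves (3). ∎

## D Supplementary Related Works

**Convergence of PPO.** The closest work is Huang et al. (2024), from which we take the algorithm and the question. It builds on the analysis of PPO-KL by Liu et al. (2019). Later analyses treat PPO as approximate ascent (Doering et al., 2026), include learned critics (Su et al., 2026), or study a simplified PPO for post-training (A. Huang et al., 2026). We are not aware of earlier matching bounds on the persistent critic error that PPO-Clip tolerates.

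**Failures of Policy Optimization.** Hsu et al. (2020) demonstrate failure modes of PPO, including one caused by unsampled actions. Hu et al. (2026) give an example in which a biased advantage estimate makes a clipped update reduce the return. Li et al. (2021) use a chain-like MDP to show that exact softmax policy gradient can take exponential time. In our example every action is updated, the critic is uniformly accurate, and the failure is permanent.

**Bias of Normalized Updates.** The idea that frequent small signals can defeat rare large ones appears in counterexamples for Adam (Reddi et al., 2018) and sign descent (Karimireddy et al., 2019). Our phase-shifted sawteeth are a version of the classical nontransitive dice. In those counterexamples the large fluctuations are part of the input. Here the input perturbation is at most $\zeta$, and Lemma 5 makes the algorithm generate the large fluctuations itself.

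## References

- Agarwal, Kakade, Lee and Mahajan (2021). On the theory of policy gradient methods. *JMLR*.
- Beck and Teboulle (2003). Mirror descent and nonlinear projected subgradient methods for convex optimization. *Operations Research Letters*.
- Bertsekas and Tsitsiklis (1996). *Neuro-Dynamic Programming*.
- Doering et al. (2026). Towards convergence of PPO: An approximate ascent approach. arXiv:2602.03386.
- Hsu, Mendler-Dünner and Hardt (2020). Revisiting design choices in proximal policy optimization. arXiv:2009.10897.
- Hu, Fu, Chen, Liu and Ding (2026). SeeUPO: Sequence-level agentic-RL with convergence guarantees. arXiv:2602.06554.
- A. Huang et al. (2026). A theory of policy optimization in post-training. arXiv:2611.14467.
- N.-C. Huang, Hsieh, Ho and Wu (2024). PPO-Clip attains global optimality: Towards deeper understandings of clipping. *AAAI*; arXiv:2312.12065.
- Kakade and Langford (2002). Approximately optimal approximate reinforcement learning. *ICML*.
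- Karimireddy, Rebjock, Stich and Jaggi (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Li, Wei, Chi and Chen (2021). Softmax policy gradient methods can take exponential time to converge. *COLT*.
- Liu, Cai, Yang and Wang (2019). Neural proximal/trust region policy optimization attains globally optimal policy. *NeurIPS*.
- Reddi, Kale and Kumar (2018). On the convergence of Adam and beyond. *ICLR*.
- Schulman, Wolski, Dhariwal, Radford and Klimov (2017). Proximal policy optimization algorithms. arXiv:1707.06347.
- Su, Liu, Zhang and Wu (2026). A closed-loop non-asymptotic convergence analysis of PPO with learned critics and clipping. arXiv:2610.10273.
- Vieillard et al. (2020). Leverage the average: An analysis of KL regularization in reinforcement learning. *NeurIPS*.
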